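\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\Ts}{\boldsymbol{\Theta}^{\star}}
\newcommand{\hT}{\widehat{\boldsymbol{\Theta}}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bR}{\boldsymbol{R}}
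\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trmean}{trmean}

\title{A Short Proof of the Error Bound for Byzantine-Robust\\ Distributed Sparse Softmax Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Wang, Sun, Li and Li (2026) on distributed sparse softmax regression with trimmed-mean aggregation. The proof compares the surrogate gradient with the population gradient on a single $\ell_1$ ball, and the only concentration inequality it quotes is the scalar Bernstein inequality. It uses no support recovery, VC theory, Talagrand inequality or empirical restricted strong convexity. We obtain the Frobenius rate $K^{5/2}\sqrt{s\log(Kd)}\,(N^{-1/2}+\beta n^{-1/2})$ in all rounds simultaneously, for every trimming level $\alpha\le\beta<1/2$, and without the incoherence assumption of the original theorem.
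\end{abstract}

\section{Introduction}

Sparse softmax regression estimates the probabilities of $K$ classes from $d$ predictors, of which at most $s$ enter each class. If the data are split among $m$ machines, one machine can fit the model by minimizing its own penalized loss, corrected with gradients sent by the others \citep{jordan,edsl}. When some senders are Byzantine, their messages are arbitrary, and the average in the correction is replaced by a robust aggregate such as the trimmed mean \citep{yin,zhou}.

\citet[Theorem~1]{source} state that one such update attains the centralized rate of \citet{tian}, up to a contamination term, and that later updates preserve this rate. Theirs is the only earlier proof known to us. Besides a Taylor expansion and an analysis of the trimmed mean, it has three substantial components:
\begin{enumerate}
\item[(i)] a primal--dual witness argument which shows, under incoherence conditions on the Hessian, that the iterates are sparse;
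\item[(ii)] a uniform bound over sparse parameters, derived from VC entropy estimates, symmetrization, a Rademacher complexity bound and Talagrand's inequality;
\item[(iii)] restricted strong convexity of the empirical softmax loss, imported from \citet{tian}.
\end{enumerate}
Sparsity of the iterates also underlies the analyses of other Byzantine-robust sparse models by \citet{revisited} and \citet{wu}. For honest workers, \citet{edsl} need only the $\ell_1$ error of the iterates, but they take restricted strong convexity as a hypothesis.

We remove all three components by means of three observations. \emph{First}, the trimmed mean of the messages can be compared deterministically with the mean of all uncorrupted gradients. The set of retained workers, which depends on the data and the attack, then never enters a probability estimate. \emph{Second}, every point of an $\ell_1$ ball is the expectation of an average of $M$ random vertices. A finite union bound therefore controls the gradients on the whole ball, and the iterates need not be sparse. \emph{Third}, once this is done, only the population loss needs curvature. It is enough to inspect two classes: the worst-estimated class and the reference class.

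The underlying devices are known. Our trimming inequality is a variant of Lemma~3 of \citet{yin}, who also use uniform gradient bounds to handle adaptive attacks. Sampling vertices is Maurey's method \citep{pisier}; see \citet{ssz} for its use with smooth losses and \citet{oliveira} for its use in transferring bounds from sparse to arbitrary vectors. Population curvature, a deviation bound on an $\ell_1$ ball and localization by convexity are combined by \citet{vdg}, and uniform convergence of gradients is studied by \citet{foster}. Our contribution is to combine these devices with the two-class curvature bound into an elementary proof that keeps the stated dependence on $K$.

Section~\ref{sec:setup} fixes the distributed model. Section~\ref{sec:main} states our bound and the original theorem as its corollary. Section~\ref{sec:disc} discusses the scope of the argument, and the Appendix contains all proofs.

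\subsection*{Notations}
Write $[n]=\{1,\dots,n\}$. For a matrix $\bD$, let $\|\bD\|_{1,1}$ and $\|\bD\|_{\max}$ be the sum and the maximum of its absolute entries, $\|\bD\|_F$ its Frobenius norm, and $\|\bD\|_{2,\infty}$ the largest Euclidean norm of its columns $\bD_k$. Inner products of matrices are entrywise. The sub-exponential norm is $\|Z\|_{\psi_1}=\inf\{b>0:\E e^{|Z|/b}\le2\}$, and $\lesssim$ hides a constant factor.

\begin{definition}[Trimmed mean]
Let $0\le\beta<1/2$, with $\beta m$ an integer. If $g\in\R^m$ has ordered entries $g_{(1)}\le\dots\le g_{(m)}$, then $\trmean_\beta(g)$ is the average of $g_{(\beta m+1)},\dots,g_{(m-\beta m)}$. For $m$ matrices, the operation is applied to each entry.
\end{definition}

\section{Problem Setup}\label{sec:setup}
Each of $m$ machines holds $n$ of $N=mn$ independent copies of a pair $(\x,y)\in\R^d\times[K]$. We take $K\ge2$, $d\ge3$ and $s\ge1$. Machine~1 performs the updates and is honest. In each round at most $\alpha m$ machines send arbitrary messages, which may depend on all the data and on earlier rounds. The trimming level satisfies $\alpha\le\beta<1/2$.

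\section{Main Results}\label{sec:main}
\subsection{Softmax Regression}
For $\Th=(\bth_1,\dots,\bth_{K-1})\in\R^{d\times(K-1)}$, set $\bth_K=\boldsymbol0$ and
\[
p_k(\x,\Th)=\frac{e^{\langle\bth_k,\x\rangle}}{\sum_{l=1}^K e^{\langle\bth_l,\x\rangle}},\qquad k\in[K].
\]
The model is $\Prob(y=k\mid\x)=p_k(\x,\Ts)$. Let $\widehat L_\ell(\Th)$ be the average of $-\log p_y(\x,\Th)$ over the sample of machine $\ell$. This is a smooth convex function of $\Th$. Algorithm~\ref{alg} is Option~I of \citet{source}.

\begin{algorithm}[ht]
\caption{Surrogate updates with trimmed-mean aggregation}\label{alg}
\KwIn{A starting value $\hT_0$, a trimming level $\beta$ and penalties $\lambda_1,\lambda_2,\dots$}
\For{$t=0,1,2,\dots$}{
Machine $\ell$ sends $\bG_t^{(\ell)}$, which equals $\nabla\widehat L_\ell(\hT_t)$ if it is honest\;
Machine 1 forms $\bG_t=\trmean_\beta\{\bG_t^{(\ell)}:\ell\in[m]\}$ and
\[
F_t(\Th)=\widehat L_1(\Th)-\big\langle\nabla\widehat L_1(\hT_t)-\bG_t,\Th\big\rangle,
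\]
and broadcasts a minimizer $\hT_{t+1}$ of $F_t+\lambda_{t+1}\|\cdot\|_{1,1}$ over $\R^{d\times(K-1)}$\;
}
\end{algorithm}

We use only Assumption~A of \citet{source}, with names given to its constants.

\begin{assumption}\label{ass}
There are constants $\sigma,c_0>0$ and $B\ge1$ such that:
\begin{enumerate}
\item[(A1)] $\E e^{\langle\boldsymbol u,\x\rangle}\le e^{\sigma^2\|\boldsymbol u\|_2^2/2}$ for all $\boldsymbol u\in\R^d$, and $\lambda_{\min}(\E\x\x^\top)\ge c_0$;
\item[(A2)] each column of $\Ts$ has at most $s$ nonzero entries, and $\|\Ts\|_{2,\infty}\le B$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and fix $a,A\ge1$. There are constants $C_0,C_*\ge1$ depending only on $(a,\sigma,c_0,B)$, and $C_A\ge1$ depending also on $A$, with the following property. Suppose that
\begin{equation}\label{eq:n}
n\ge C_A\,mK^{12}s^4(\log d)^{3/2}\log(Kd)
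\end{equation}
and that $\lambda\le\lambda_t\le A\lambda$ for all $t\ge1$, where $\lambda$ is a fixed number with
\begin{equation}\label{eq:lambda}
\lambda\ge C_0\bigg(\sqrt{\frac{\log(Kd)}{N}}+\beta\sqrt{\frac{\log(Kd)}{n}}\bigg).
\end{equation}
Then, with probability at least $1-4md^{-a}$, for every attack and every starting value with
\begin{equation}\label{eq:init}
\|\hT_0-\Ts\|_{1,1}\le AK^3s\sqrt{\log(Kd)/n},
\end{equation}
all minima in Algorithm~\ref{alg} are attained, and any choice of minimizers satisfies, for all $t\ge1$,
\[
\|\hT_t-\Ts\|_F\le C_*K^{5/2}\sqrt s\,\lambda_t,\qquad
\|\hT_t-\Ts\|_{1,1}\le C_*K^3s\,\lambda_t .
\]
\end{theorem}

To state the original theorem, put
\[
\rho=\sqrt{\frac{\log(Kd)}{N}}+\frac{2\beta+\alpha}{1-2\beta}\sqrt{\frac{\log(Kd)}{n}}.
\]

\begin{corollary}[Theorem~1 of \citealp{source}]\label{cor}
Let Assumption~\ref{ass} hold, fix $a\ge1$, and suppose that $(\log d)^6K^{12}s^4\log(Kd)\,m\lesssim n$. Take
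\[
\lambda_1=C_1\sqrt{\frac{\log(Kd)}{N}}+C_2(\log d)^3K^6s^2\frac{\log(Kd)}{n}+C_3\frac{2\beta+\alpha}{1-2\beta}\sqrt{\frac{\log(Kd)}{n}}
\]
with constants $C_1,C_3\ge C_0$ and $C_2\ge0$, and take $C_0\rho\le\lambda_t\lesssim\rho$ for $t\ge2$. Let $\hT_0$ be any estimator that satisfies \eqref{eq:init}, for some constant $A$, with probability $1-O(md^{-a})$. Then there is a constant $c$ such that, with probability at least $1-cmd^{-a}$,
\[
\|\hT_t-\Ts\|_F\lesssim K^{5/2}\sqrt s\,\rho,\qquad
\|\hT_t-\Ts\|_{1,1}\lesssim K^3s\,\rho\qquad\text{for all }t\ge1.
\]
No constant depends on $\alpha$, $\beta$ or $t$. The local Lasso, which minimizes $\widehat L_1+\lambda_0\|\cdot\|_{1,1}$ with $\lambda_0=C_0\sqrt{\log(Kd)/n}$, is an admissible $\hT_0$.
\end{corollary}

\begin{remark}
Three conditions are implicit in the statement of \citet{source} and used in its proof: $\beta\ge\alpha$, penalty constants large enough to dominate the noise, and a starting value with the local rate \eqref{eq:init}. For the last, see the set $\Omega$ in the proof of their Lemma~2, which requires a sparse starting value as well. We have written these three conditions out.
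\end{remark}

\begin{remark}
Theorem~\ref{thm} is somewhat stronger than the original. It drops the Hessian conditions (Assumption~B there), lowers $(\log d)^6$ to $(\log d)^{3/2}$, and allows a penalty without the factor $(1-2\beta)^{-1}$. The proof also gives the classwise bound $\|\hT_t-\Ts\|_{2,\infty}\le C_*K^2\sqrt s\,\lambda_t$.
\end{remark}

\section{Discussion}\label{sec:disc}
The error bound rests on one fact about the data: on a fixed ball around $\Ts$, every surrogate gradient is within $\lambda/2$ of the population gradient in each entry. The event that guarantees this refers neither to the iterates nor to the attack, so it serves for all rounds. In particular, estimation does not depend on variable selection.

We do not address the separate support-recovery and robit results of \citet{source}, and we do not claim that the powers of $K$ are optimal. Our argument takes advantage of the large local samples that their theorem assumes. For a single machine, \citet{tian} obtain the same rate under the weaker condition $n\gtrsim K^5s\log(Kd)$.

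\appendix
\section{Appendix}

In Sections~\ref{app:thm} and~\ref{app:lem}, $c$ and $C$ are positive constants that depend only on $(a,\sigma,c_0,B)$ and may change between occurrences. We use the following textbook facts.
\begin{itemize}
\item Condition (A1) implies $(\E|\langle\boldsymbol u,\x\rangle|^q)^{1/q}\le C\sqrt q\,\|\boldsymbol u\|_2$ for $q\ge1$, and $\|x_j\|_{\psi_1},\|x_jx_{j'}\|_{\psi_1}\le C$ \citep[Sections~2.5 and~2.7]{vershynin}.
\item Bernstein's inequality \citep[Section~2.8]{vershynin}: the average $\bar Z$ of $n$ independent copies of $Z$ satisfies
\begin{equation}\label{eq:bern}
\Prob\big(|\bar Z-\E Z|>C\|Z\|_{\psi_1}\sqrt{u/n}\big)\le2e^{-u},\qquad 0<u\le n.
\end{equation}
\item The Paley--Zygmund inequality: $\Prob(Z^2\ge\E Z^2/2)\ge(\E Z^2)^2/(4\E Z^4)$.
\end{itemize}

Put $\eps=\sqrt{\log(Kd)/n}$, $Q=K^3s$ and $\Ball_r=\{\Th:\|\Th-\Ts\|_{1,1}\le r\}$. The $(j,k)$ entry of $\nabla\widehat L_\ell(\Th)$ is the sample average of $x_j\{p_k(\x,\Th)-\mathbf 1(y=k)\}$. Hence the population loss $L=\E\widehat L_1$ satisfies
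\[
[\nabla L(\Th)]_{jk}=\E\,x_j\{p_k(\x,\Th)-p_k(\x,\Ts)\}.
\]
For every machine, honest or not, define the score $\bxi_\ell$ and the remainder $\bR_\ell$ by
\begin{equation}\label{eq:dec}
\bxi_\ell=\nabla\widehat L_\ell(\Ts),\qquad
\nabla\widehat L_\ell(\Th)=\nabla L(\Th)+\bxi_\ell+\bR_\ell(\Th).
\end{equation}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}
\begin{proof}
We use the lemmas of Section~\ref{app:lem}, and take $C_*$ from Lemma~\ref{lem:det}.

\medskip\noindent\textbf{Step 1: The ball.}
Set
\[
r=2AC_*Q\min\{\sqrt m\,\lambda,\sqrt\lambda\}.
\]
By \eqref{eq:lambda} and \eqref{eq:n}, $\lambda\ge\eps/\sqrt m\ge\eps^2$. The minimum is therefore at least $\eps$, and \eqref{eq:init} gives $\hT_0\in\Ball_r$. The minimum is also at least $\min\{\lambda,1\}$, so $r>C_*Q\min\{\lambda_t,1\}$ for all $t\ge1$.

\medskip\noindent\textbf{Step 2: The event.}
Since $r\le CAQ\sqrt m\,\lambda$ and $r^2\le CA^2Q^2\lambda$, the bound in Lemma~\ref{lem:unif} is at most
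\[
C'A^2Q\sqrt{mM}\,\eps\,\lambda+\frac{C'A^2Q^2(\log d)^{3/2}}{M}\,\lambda
\]
for a constant $C'\ge1$. Choose $M=\lceil48C'A^2Q^2(\log d)^{3/2}\rceil$, so that the second term is at most $\lambda/48$. Condition \eqref{eq:n} reads $mQ^4(\log d)^{3/2}\eps^2\le1/C_A$. For large $C_A$, it makes the first term at most $\lambda/48$ and ensures $(a+4)M\eps^2\le1$. Thus, with probability at least $1-2md^{-a}$,
\begin{equation}\label{eq:E1}
\|\bR_\ell(\Th)\|_{\max}\le\lambda/24\qquad\text{for all }\ell\in[m],\ \Th\in\Ball_r.
\end{equation}
The entries of $\bxi_\ell$ and of $\bar\bxi=m^{-1}\sum_\ell\bxi_\ell$ are averages of $n$ and $N$ independent centered variables, each bounded in absolute value by the corresponding $|x_j|$. By \eqref{eq:bern} with $u=(a+2)\log(Kd)$ and a union bound, with probability at least $1-(m+1)d^{-a}$,
\begin{equation}\label{eq:E2}
\|\bar\bxi\|_{\max}+6\beta\max_\ell\|\bxi_\ell\|_{\max}\le C(m^{-1/2}+\beta)\eps\le\lambda/4,
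\end{equation}
provided $C_0\ge4C$. Both \eqref{eq:E1} and \eqref{eq:E2} hold with probability at least $1-4md^{-a}$. The rest of the proof is deterministic.

\medskip\noindent\textbf{Step 3: Induction.}
Suppose that $\hT_t\in\Ball_r$. For all but at most $\beta m$ machines, $\bG_t^{(\ell)}-\nabla L(\hT_t)=\bxi_\ell+\bR_\ell(\hT_t)$. The trimmed mean commutes with translations, so Lemma~\ref{lem:trim}, applied to each entry, gives
\[
\|\bG_t-\nabla L(\hT_t)\|_{\max}\le\frac\lambda4+(1+6\beta)\frac{\lambda}{24}\le\frac{5\lambda}{12}.
\]
By \eqref{eq:dec}, the score $\bxi_1$ cancels from the surrogate gradient:
\[
\nabla F_t(\Th)-\nabla L(\Th)=\bR_1(\Th)-\bR_1(\hT_t)+\bG_t-\nabla L(\hT_t).
\]
Hence $\|\nabla F_t-\nabla L\|_{\max}\le\lambda/2\le\lambda_{t+1}/2$ on $\Ball_r$. Lemma~\ref{lem:det} with $\mu=\lambda_{t+1}$ shows that $\hT_{t+1}$ exists and lies in $\Ball_r$. Since $\|\cdot\|_F\le\sqrt K\|\cdot\|_{2,\infty}$, it also gives both error bounds.
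\end{proof}

\subsection{Technical lemmas}\label{app:lem}

\begin{lemma}[Trimming]\label{lem:trim}
If $g,z\in\R^m$ differ in at most $\beta m$ entries and $\bar z$ is the mean of the entries of $z$, then $|\trmean_\beta(g)-\bar z|\le6\beta\|z\|_\infty$.
\end{lemma}

\begin{lemma}[The remainder on a ball]\label{lem:unif}
Fix $\ell\in[m]$, $r>0$ and an integer $M\ge1$ with $(a+4)M\eps^2\le1$. With probability at least $1-2d^{-a}$,
\[
\sup_{\Th\in\Ball_r}\|\bR_\ell(\Th)\|_{\max}\le C\bigg(r\sqrt M\,\eps+\frac{r^2(\log d)^{3/2}}{M}\bigg).
\]
\end{lemma}

\begin{lemma}[Population curvature]\label{lem:curv}
For every $\Th$, with $\De=\Th-\Ts$ and $\delta=\|\De\|_{2,\infty}$,
\[
\langle\nabla L(\Th),\De\rangle\ge\frac cK\,\delta\min\{\delta,1\}.
\]
\end{lemma}

\begin{lemma}[From gradients to minimizers]\label{lem:det}
There is $C_*\ge1$, depending only on $(\sigma,c_0,B)$, with the following property. Let $\mu>0$ and $r>C_*Q\min\{\mu,1\}$. Let $F$ be convex and differentiable on $\R^{d\times(K-1)}$, with $\|\nabla F-\nabla L\|_{\max}\le\mu/2$ on $\Ball_r$. Then $F+\mu\|\cdot\|_{1,1}$ attains its global minimum, and every minimizer $\Th$ satisfies
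\begin{equation}\label{eq:det}
\|\Th-\Ts\|_{2,\infty}\le C_*K^2\sqrt s\,\mu,\qquad
\|\Th-\Ts\|_{1,1}\le C_*Q\min\{\mu,1\}.
\end{equation}
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:trim}}
Let $D=\|z\|_\infty$ and $\tau=\trmean_\beta(g)$. At most $\beta m$ entries of $g$ lie outside $[-D,D]$, so all of them are trimmed. Thus $|\tau|\le D$, and we may clip $g$ to $[-D,D]$ without changing $\tau$. After clipping, the mean $\bar g$ satisfies $|\bar g-\bar z|\le2\beta D$. Replacing the $2\beta m$ trimmed entries by $\tau$ turns $\bar g$ into $\tau$, so $|\bar g-\tau|\le4\beta D$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:unif}}
Let $P_n$ denote the average over the sample of machine $\ell$, and $P$ the expectation over $\x$. The $(j,k)$ entry of $\bR_\ell(\Th)$ is $(P_n-P)f_{\Th}$, where
\[
f_{\Th}(\x)=x_j\{p_k(\x,\Th)-p_k(\x,\Ts)\}.
\]
For a direction $\bD$, write $w_l=\langle\bD_l,\x\rangle$, $w_K=0$ and $\bar w=\sum_lp_lw_l$. The first two derivatives of $p_k(\x,\cdot)$ in this direction are
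\begin{equation}\label{eq:der}
p_k(w_k-\bar w)\quad\text{and}\quad p_k\Big\{(w_k-\bar w)^2-\sum_lp_l(w_l-\bar w)^2\Big\}.
\end{equation}
Their absolute values are at most $2\|\bD^\top\x\|_\infty$ and $4\|\bD^\top\x\|_\infty^2$. For $\Th=\Ts+\De\in\Ball_r$, the first bound gives $|f_{\Th}(\x)|\le2\sum_{j',k'}|\Delta_{j'k'}||x_jx_{j'}|$, and so $\|f_{\Th}(\x)\|_{\psi_1}\le Cr$.

The polytope $\Ball_r$ has $2d(K-1)$ vertices. The set $\mathcal V\subset\Ball_r$ of averages of $M$ vertices, with repetition allowed, has at most $(Kd)^{2M}$ elements. Apply \eqref{eq:bern} with $u=(a+4)M\log(Kd)$, and take a union bound over $\mathcal V$ and $(j,k)$. With probability at least $1-d^{-a}$,
\begin{equation}\label{eq:net}
\max_{\Th\in\mathcal V}\|\bR_\ell(\Th)\|_{\max}\le Cr\sqrt M\,\eps.
\end{equation}

Now fix data satisfying \eqref{eq:net}. Any $\Th\in\Ball_r$ is the mean of a random vertex $\bW$. Let $\overline{\bW}\in\mathcal V$ be the average of $M$ independent copies of $\bW$. For every $\x$,
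\[
\E_{\bW}\|(\overline{\bW}-\Th)^\top\x\|_2^2\le\frac1M\E_{\bW}\|(\bW-\Ts)^\top\x\|_2^2\le\frac{r^2\|\x\|_\infty^2}{M}.
\]
Expand $f_{\overline{\bW}}(\x)$ around $\Th$. The linear term has mean zero, so the bound on the second derivative in \eqref{eq:der} gives $|\E_{\bW}f_{\overline{\bW}}(\x)-f_{\Th}(\x)|\le2r^2\|\x\|_\infty^3/M$. Together with \eqref{eq:net}, this yields
\[
|(P_n-P)f_{\Th}|\le Cr\sqrt M\,\eps+\frac{2r^2}{M}(P_n+P)\|\x\|_\infty^3 .
\]
Finally, for $q=a\log d$, the $L^q$ norm of $\|\x\|_\infty^3$ is at most $(\sum_j\E|x_j|^{3q})^{1/q}\le C(\log d)^{3/2}$. This bounds $P\|\x\|_\infty^3$ and, by the triangle inequality, the $L^q$ norm of $P_n\|\x\|_\infty^3$. By Markov's inequality, $P_n\|\x\|_\infty^3$ exceeds $e$ times this bound with probability at most $e^{-q}=d^{-a}$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:curv}}
Write $p_l=p_l(\x,\Th)$, $p_l^\star=p_l(\x,\Ts)$, $v_l=\log(p_l/p_l^\star)$ and $\phi(z)=z\min\{z,1\}$. We have $\langle\De_l,\x\rangle=v_l-v_K$, $\sum_{l=1}^K(p_l-p_l^\star)=0$ and $|e^v-1|\ge\frac12\min\{|v|,1\}$. Therefore
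\begin{equation}\label{eq:J}
\langle\nabla L(\Th),\De\rangle=\E\sum_{l=1}^K(p_l-p_l^\star)v_l=\E\sum_{l=1}^Kp_l^\star(e^{v_l}-1)v_l\ge\frac12\,\E\sum_{l=1}^Kp_l^\star\,\phi(|v_l|).
\end{equation}
Choose $k$ with $\|\De_k\|_2=\delta$; we may assume $\delta>0$. The variable $v_k-v_K=\langle\De_k,\x\rangle$ has second moment at least $c_0\delta^2$ and fourth moment at most $C\delta^4$. By the Paley--Zygmund inequality, there is a constant $\eta\in(0,1)$ such that
\[
\Prob(|v_k-v_K|\ge2\eta\delta)\ge2\eta.
\]
Moreover, for each $l\in[K]$,
\[
\E[1/p_l^\star]=\sum_{l'=1}^K\E e^{\langle\bth_{l'}^\star-\bth_l^\star,\x\rangle}\le Ke^{2\sigma^2B^2}.
\]
With $c'=\eta e^{-2\sigma^2B^2}/2$, Markov's inequality gives $\min\{p_k^\star,p_K^\star\}\ge c'/K$ with probability at least $1-\eta$. The two events occur together with probability at least $\eta$. In that case $\max\{|v_k|,|v_K|\}\ge\eta\delta$, so the last sum in \eqref{eq:J} is at least $c'\phi(\eta\delta)/K\ge c'\eta^2\phi(\delta)/K$. The sum is always nonnegative, and the lemma follows. \qed

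\subsubsection*{Proof of Lemma~\ref{lem:det}}
Let $\Th=\Ts+\De$ be any minimizer over the compact set $\Ball_r$, and let $\delta=\|\De\|_{2,\infty}$. Moving from $\Th$ towards $\Ts$ cannot decrease the objective. By convexity of the norm, this gives $\langle\nabla F(\Th),\De\rangle\le\mu(\|\Ts\|_{1,1}-\|\Th\|_{1,1})$. Lemma~\ref{lem:curv} and the hypothesis on $\nabla F$ then yield
\begin{align*}
\frac cK\,\delta\min\{\delta,1\}+\frac\mu2\|\De\|_{1,1}
&\le\mu\big(\|\Ts\|_{1,1}+\|\De\|_{1,1}-\|\Ts+\De\|_{1,1}\big)\\
&\le2\mu\sum_{j,k}\min\{|\Theta^\star_{jk}|,|\Delta_{jk}|\}
\le2B\mu K\sqrt s\,\min\{\delta,1\}.
\end{align*}
The last step uses (A2) and the Cauchy--Schwarz inequality in each column. The first term on the left gives $\delta\le CK^2\sqrt s\,\mu$. The second gives $\|\De\|_{1,1}\le4BK\sqrt s\min\{\delta,1\}$. Together they prove \eqref{eq:det} for every minimizer over $\Ball_r$.

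By the choice of $r$, all these minimizers are interior to $\Ball_r$, so by convexity they are global minimizers. There is no global minimizer outside $\Ball_r$, since the segment joining it to $\Th$ would contain a minimizer on the boundary of $\Ball_r$. \qed

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
The number $\lambda=C_0\rho$ satisfies \eqref{eq:lambda}. By the sample-size condition, the middle term of $\lambda_1$ is $C_2(\log d)^3Q^2\eps^2\lesssim\eps/\sqrt m\le\rho$. After enlarging $A$, we thus have $\lambda\le\lambda_t\le A\lambda$ for all $t\ge1$. Whatever its implied constant, the sample-size condition gives \eqref{eq:n} once $d$ exceeds a constant $d_0$, and Theorem~\ref{thm} then applies. For $d\le d_0$ the probability statement is trivial with $c\ge d_0^a$.

For the last assertion, apply Theorem~\ref{thm} to machine~1 alone, with $m=1$, $\alpha=\beta=0$, penalty $\lambda_0$ and starting value $\Ts$. The gradient correction vanishes, so the first iterate is the local Lasso. It satisfies \eqref{eq:init} with $A=C_*C_0$, with probability at least $1-4d^{-a}$.
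\end{proof}

\end{document}
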